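# DISCOVER by Counting: A Short Proof of the Goal-Reaching Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse-reward reinforcement learning (RL), an agent can approach a distant target by practicing on goals that are already within reach. Diaz-Bone et al. proposed DISCOVER to select such goals. In a linear model, they bounded the number of episodes until the target becomes achievable by $\widetilde O(Dd^2/\kappa^3)$, where $D$ is the distance to the target, $d$ the feature dimension, and $\kappa$ the rate at which the achievable set grows. Their proof runs in phases and applies a bandit regret theorem in each. We give a self-contained proof with no phases and no regret bound. An episode either raises a bounded score or enlarges a slowly growing determinant, and we count the episodes of each kind. Since the counts add, we obtain the stronger bound $\widetilde O(D/\kappa+d+d^2/\kappa^2)$. We also show by example that the printed statement needs two corrections, whichever proof is used.

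## 1 Introduction

When reward arrives only on completing a hard task, an agent has to learn from easier tasks first. DISCOVER [1] selects these tasks optimistically, favoring goals that may be close both to the start and to the target. Its main guarantee [1, Theorem C.9] says that the time until the target is achievable depends on the distance to the target, and not on the size of the goal space.

The original proof divides time into phases. In each phase, it combines a Chernoff bound with the regret theorem of Chowdhury and Gopalan [2], then averages to extract one nearly optimal goal. An induction over phases, a union bound, and an optimization of the progress per phase complete the argument. The cost of learning the value function is thus paid again for every step toward the target.

We instead classify single episodes. Call an episode *good* if its goal is nearly optimal among the goals achievable *at that time*, and *bad* otherwise. Each good episode improves on the previous one by a fixed amount, so there are few good episodes. Each bad episode has a wide confidence interval, so there are few bad episodes. **The theorem follows by adding the two counts.**

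Our contributions are:

1. We prove the guarantee from two short counting lemmas and one standard concentration inequality, whose proof we include.
2. We replace the product of travel cost and learning cost by their sum.
3. We identify two places where the printed statement fails if read literally: the regression targets, and the confidence width under strong regularization. Our proof covers both natural corrections of the first and the usual correction of the second.

## 2 Related Work

**Guarantees for goal selection.** The closest work is [1], which contains the only earlier proof of the theorem that we know of. We use its model and its observation that a step toward the target increases the score [1, Lemma C.7], which we rederive in one line. AdaGoal [3] and SUN [4] also come with guarantees, but they address exploration without a single designated target.

**Counting mistakes in bandits.** Our confidence intervals are those of Abbasi-Yadkori et al. [5]. The number of substantially suboptimal actions is a form of lenient regret [6], which Cai et al. [7] bound for upper confidence bound (UCB) sampling on a fixed action set. Counting wide confidence intervals is also standard; see [8, Proposition 3], [9, Exercise 19.3], and [10, Lemma 7]. Our count of bad episodes is this known argument. What we add is its pairing with a deterministic count of good episodes.

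**Progress or information.** Analyses in which every step either performs well or teaches the agent something go back at least to Kearns and Singh [11]. In safe exploration, where the action set also grows, Prajapat et al. [12] likewise bound the number of uncertain samples over the whole run.

## 3 Problem Setting

We work in the model of [1]. A goal space $\mathcal G$ contains a fixed initial state $s_0$ and a target $g^\star$. As in [1], the optimal value function defines a quasimetric $d^\star(g,g')=-V^\star(g,g')$: it is nonnegative, vanishes for $g=g'$, and obeys the triangle inequality. We write $D=d^\star(s_0,g^\star)$.

In episode $t=1,2,\dots$, the agent selects a goal $g_t$ from the set $\mathcal G_t\subseteq\mathcal G$ of achievable goals. For a fixed $\alpha\in(0,\frac12)$, DISCOVER maximizes an upper confidence bound, with width parameter $\beta_t$, on the *score*

$$
r^\star(g)=\alpha V^\star(s_0,g)+(1-\alpha)V^\star(g,g^\star).
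$$

We want to bound $N=\inf\{t\ge1: g^\star\in\mathcal G_t\}$.

## 4 DISCOVER by Counting

### 4.1 The Guarantee

**Informal Assumption 4.1** (formalized in Assumptions A.1–A.5).

1. *Linear values:* On achievable goals, $V^\star(s_0,\cdot)$ and $V^\star(\cdot,g^\star)$ are linear in bounded $d$-dimensional features.
2. *Noisy feedback:* The critics run ridge regression on observations with sub-Gaussian noise.
3. *Optimal paths:* Shortest paths to $g^\star$ stay in $\mathcal G$.
4. *Expansion:* An episode succeeds with probability at least $\alpha$. Success makes all goals within distance $(1-\alpha)\kappa$ of the selected goal achievable.

**Informal Theorem 4.2** (formalized in Theorem A.9). *With probability at least $1-\delta$, DISCOVER satisfies*

$$
N\le\widetilde O\left(\frac1\alpha\left[\frac{D}{(1-\alpha)\kappa}+d+\frac{d^2}{(1-2\alpha)^2(1-\alpha)^2\kappa^2}\right]\right).
$$

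*In particular, if the target is at least one expansion step away, then*

$$
N\le\widetilde O\left(\frac{Dd^2}{\alpha(1-2\alpha)^2(1-\alpha)^3\kappa^3}\right). \tag{1}
$$

Equation (1) is the bound of [1]. Under the formal expansion assumption of [1], every selected goal expands the achievable set, and our bounds then hold without the factor $1/\alpha$.

A term of order $D/\kappa$ is necessary. If $\mathcal G_1=\{s_0\}$ and the achievable sets grow no more than required, then $N\ge 1+D/((1-\alpha)\kappa)$ for every selection rule.

### 4.2 Relation to the Original Statement

**Regression targets.** As printed, [1, Assumptions C.2 and C.3] fit both value functions to the same observation of $r^\star(g_t)$. The critics then need not estimate their own value functions, and $N$ can be infinite (Example B.2). There are two natural corrections, and we prove the theorem for both at once:

- With *joint* feedback, the single observation of $r^\star(g_t)$ is kept and one critic fits $r^\star$. This is the UCB rule whose regret theorem the original proof invokes.
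- With *separate* feedback, the two-critic objective is kept and each critic observes its own value. This matches [1, Informal Assumption 4.1].

**Normalization.** The regret theorem used in [1] assumes features of norm at most one and a regularizer $\lambda$ close to one. We allow any feature bound and any $\lambda>0$. For $\lambda\le1$, we cover the schedule $\beta_t$ of [1] unchanged. For $\lambda>1$, we replace its leading term $1$ by $\sqrt\lambda$. Some such change is necessary (Example B.3).

**Restarts.** The original proof starts a new regression in each phase, although its theorem prescribes no restarts. Theorem A.9 treats the agent that keeps its data. Proposition B.1 derives (1) for the restarting agent from the same lemmas.

## 5 Conclusion

The DISCOVER guarantee follows from a geometric count of good episodes and a statistical count of bad ones. Separating the two shortens the proof and shows that the value function has to be learned only once.

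Our analysis shares the limitations of the original model. It assumes informative feedback about the distance to the target, and it does not cover bootstrapped neural critics. We also do not show that the learning term is optimal. The geometric count does not use linearity, so it can be combined with any learner that rarely selects bad goals.

# Appendices

## A Proofs

We fix notation, state the formal assumptions, and then prove the two counts and the theorem.

### A.1 Notation

Fix $\delta\in(0,1)$ and $\alpha\in(0,\frac12)$. With $\kappa$, $L$, $\lambda$, and $R$ as in the assumptions below, let

$$
\epsilon=(1-\alpha)\kappa,\qquad \Delta=\tfrac12(1-2\alpha)\epsilon,\qquad \gamma_n=d\log\Big(1+\frac{nL^2}{d\lambda}\Big).
$$

Episode $t$ is **good** if $r^\star(g_t)\ge r^\star(g)-\Delta$ for all $g\in\mathcal G_t$, and **bad** otherwise.

We write $\|x\|_A=\sqrt{x^\top Ax}$. The $\sigma$-algebra $\mathcal F_{t-1}$ records the history up to and including the choice of $g_t$. The notation $\widetilde O$ hides logarithmic factors and constants depending on $R$, $L$, and $\lambda$.

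### A.2 Assumptions

**Assumption A.1** (Linear values). Known feature maps $\phi,\varphi$ take values in orthogonal subspaces of $\mathbb R^d$. There are fixed $\theta,\theta'$ of norm at most one such that every achievable goal $g$ satisfies

$$
V^\star(s_0,g)=\langle\phi(g),\theta\rangle,\qquad V^\star(g,g^\star)=\langle\varphi(g),\theta'\rangle,\qquad \|\phi(g)+\varphi(g)\|_2\le L.
$$

**Assumption A.2** (Noisy feedback). Critic $i$ has a target $f_i$, features $x_i$, and a weight $a_i$, in one of two configurations:

- *Joint:* one critic, with $(f_1,x_1,a_1)=(r^\star,\ \phi+\varphi,\ 1)$.
- *Separate:* two critics, with $(f_1,x_1,a_1)=(V^\star(s_0,\cdot),\ \phi,\ \alpha)$ and $(f_2,x_2,a_2)=(V^\star(\cdot,g^\star),\ \varphi,\ 1-\alpha)$.

In episode $t$, critic $i$ observes $y_{i,t}=f_i(g_t)+\eta_{i,t}$. The noise is conditionally $R$-sub-Gaussian: $\mathbb E[e^{u\eta_{i,t}}\mid\mathcal F_{t-1}]\le e^{u^2R^2/2}$ for all $u\in\mathbb R$.

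In both configurations, $r^\star=\sum_i a_if_i$ and $\sum_ia_i=1$. On achievable goals, $f_i=\langle x_i,\theta_i\rangle$ with $\|x_i\|_2\le L$ and $\|\theta_i\|_2\le1$. To see this for the joint critic, project $\theta$ and $\theta'$ onto their respective feature subspaces and take $\theta_1=\alpha\theta+(1-\alpha)\theta'$.

**Assumption A.3** (Estimates and selection). For some $\lambda>0$, let

$$
A_{i,t}=\lambda I+\sum_{s<t}x_i(g_s)x_i(g_s)^\top,\qquad
\hat\theta_{i,t}=A_{i,t}^{-1}\sum_{s<t}x_i(g_s)y_{i,s},\qquad
\sigma_{i,t}(g)=\|x_i(g)\|_{A_{i,t}^{-1}}.
$$

The goal $g_t$ maximizes, over $\mathcal G_t$, the objective

$$
U_t(g)=\sum_i a_i\big[\langle x_i(g),\hat\theta_{i,t}\rangle+\beta_t\sigma_{i,t}(g)\big].
$$

The schedule $\beta_t>0$ is deterministic and nondecreasing, and for some integer $t_0\ge0$ it satisfies

$$
\beta_t\ge\sqrt\lambda+R\sqrt{\gamma_{t-1}+2\log(e/\delta)}\qquad\text{for all }t>t_0. \tag{2}
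$$

We consider two *standard schedules*. The first takes equality in (2) with $t_0=0$. With it, $L$ enters our explicit bounds only through logarithms. The second is

$$
\beta_t=\max\{1,\sqrt\lambda\}+R\sqrt{2\big(d\log t+1+\log(1/\delta)\big)}, \tag{3}
$$

which is the schedule of [1] when $\lambda\le1$. It satisfies (2) with $t_0=\lfloor L^2/(d\lambda)\rfloor$, because $t>t_0$ implies $\gamma_{t-1}\le d\log(1+(t-1)t)\le2d\log t$.

**Assumption A.4** (Optimal paths). For every $g'\in\mathcal G$ and $\ell\in[0,d^\star(g',g^\star)]$, some $g\in\mathcal G$ has $d^\star(g',g)=\ell$ and $d^\star(g,g^\star)=d^\star(g',g^\star)-\ell$.

**Assumption A.5** (Expansion). Let $\kappa>0$. Every $\mathcal G_t$ contains $s_0$. If episode $s$ is *successful*, then every $\mathcal G_t$ with $t>s$ contains $\{g\in\mathcal G:d^\star(g_s,g)\le\epsilon\}$. Moreover, one of the following holds:

- (a) Every episode is successful.
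- (b) Each episode $t$ is successful with probability at least $\alpha$ given $\mathcal F_{t-1}$.

Case (a) is the expansion rule of [1, Assumption C.5]. Case (b) is the weaker rule of [1, Informal Assumption 4.1], under which only achieved goals expand the set.

### A.3 Proof of Informal Theorem 4.2

We first recall the self-normalized inequality [5, Theorem 1] together with its standard proof.

**Proposition A.6.** *Let $z_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, and let $\eta_t$ be $\mathcal F_t$-measurable and conditionally $R$-sub-Gaussian. Put $A_t=\lambda I+\sum_{s<t}z_sz_s^\top$ and $S_t=\sum_{s<t}\eta_sz_s$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,*

$$
\|S_t\|_{A_t^{-1}}^2\le R^2\big(\log\det(A_t/\lambda)+2\log(1/\delta')\big)\qquad\text{for all }t.
$$

*Proof.* If $R=0$, the noise vanishes. Otherwise rescale it so that $R=1$. For each $u\in\mathbb R^d$, the process $\exp\big(\langle u,S_t\rangle-\frac12\sum_{s<t}\langle u,z_s\rangle^2\big)$ is a nonnegative supermartingale starting at $1$. So is its average over $u\sim\mathcal N(0,\lambda^{-1}I)$, which by completing the square equals $\det(A_t/\lambda)^{-1/2}\exp\big(\frac12\|S_t\|^2_{A_t^{-1}}\big)$. By Ville's maximal inequality, this average ever exceeds $1/\delta'$ with probability at most $\delta'$. ∎

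**Lemma A.7** (Few good episodes). *Under Assumptions A.4 and A.5, however the goals are selected, at most $M=2+2D/\epsilon$ episodes $t<N$ are both good and successful.*

*Proof.* Let $s<t<N$ be two such episodes. Since $g^\star\notin\mathcal G_t$, we have $d^\star(g_s,g^\star)>\epsilon$. Let $g$ be the goal at distance $\epsilon$ from $g_s$ on an optimal path to $g^\star$. Then $g\in\mathcal G_t$. Compared with $g_s$, it is $\epsilon$ closer to $g^\star$ and, by the triangle inequality, at most $\epsilon$ farther from $s_0$. As $t$ is good,

$$
r^\star(g_t)\ \ge\ r^\star(g)-\Delta\ \ge\ r^\star(g_s)+(1-\alpha)\epsilon-\alpha\epsilon-\Delta\ =\ r^\star(g_s)+\Delta.
$$

Every good episode has score at least $r^\star(s_0)-\Delta=-(1-\alpha)D-\Delta$. On the other hand, every goal $g'$ satisfies

$$
r^\star(g')\le-\alpha\big(d^\star(s_0,g')+d^\star(g',g^\star)\big)\le-\alpha D.
$$

The scores in question are therefore at least $\Delta$ apart and lie in an interval of length $(1-2\alpha)D+\Delta$. There are at most $2+(1-2\alpha)D/\Delta=M$ of them. ∎

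**Lemma A.8** (Few bad episodes). *Under Assumptions A.1–A.3, with probability at least $1-2\delta/e$, for every $n$ the number of bad episodes $t\le n$ is at most*

$$
K_n=t_0+2\gamma_n\big(1+4\beta_n^2/\Delta^2\big).
$$

*Proof.* With $S_{i,t}=\sum_{s<t}\eta_{i,s}x_i(g_s)$, we have $\hat\theta_{i,t}-\theta_i=A_{i,t}^{-1}(S_{i,t}-\lambda\theta_i)$. Since $\operatorname{tr}A_{i,t}\le d\lambda+(t-1)L^2$, the AM–GM inequality for the eigenvalues gives $\log\det(A_{i,t}/\lambda)\le\gamma_{t-1}$.

Apply Proposition A.6 to each critic with $\delta'=\delta/e$. By Cauchy–Schwarz and (2), with probability at least $1-2\delta/e$,

$$
\big|\langle x_i(g),\hat\theta_{i,t}\rangle-f_i(g)\big|\le\big(\|S_{i,t}\|_{A_{i,t}^{-1}}+\sqrt\lambda\big)\sigma_{i,t}(g)\le\beta_t\sigma_{i,t}(g)
$$

for all $i$, all $t>t_0$, and all $g\in\mathcal G_t$. On this event,

$$
r^\star(g)\le U_t(g)\le U_t(g_t)\le r^\star(g_t)+2\beta_t\max_i\sigma_{i,t}(g_t).
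$$

Hence each bad episode $t\in(t_0,n]$ has $\sigma_{i,t}(g_t)>\Delta/(2\beta_n)$ for some $i$. Let $B$ be the number of these episodes. The rank-one identity $\det A_{i,t+1}=(1+\sigma_{i,t}(g_t)^2)\det A_{i,t}$ gives

$$
B\log\Big(1+\frac{\Delta^2}{4\beta_n^2}\Big)\le\sum_i\log\det(A_{i,n+1}/\lambda)\le2\gamma_n.
$$

The claim follows from $1/\log(1+u)\le1+1/u$ for $u>0$. ∎

**Theorem A.9.** *Let Assumptions A.1–A.5 hold. Fix an integer $n\ge1$ such that*

$$
n>M+K_n\quad\text{in case (a)},\qquad\qquad \tfrac{\alpha n}{2}>M+K_n+\log\tfrac4\delta\quad\text{in case (b)}.
$$

*Then $N\le n$ with probability at least $1-\delta$. For either standard schedule, this gives*

$$
N\le\widetilde O\left(\frac D\epsilon+d+\frac{d^2}{(1-2\alpha)^2\epsilon^2}\right) \tag{4}
$$

*in case (a), and the same bound divided by $\alpha$ in case (b). If $D\ge\epsilon$, both imply (1).*

*Proof.* Suppose that $N>n$ and that the event of Lemma A.8 holds. Every episode is good or bad, so by the two lemmas at most $M+K_n$ of the first $n$ episodes are successful.

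In case (a), this contradicts the choice of $n$. In case (b), Lemma A.10 below shows that so few successes occur with probability at most $\delta/4$, and $2\delta/e+\delta/4<\delta$. This proves the first claim.

It remains to read off the rates. For either standard schedule,

$$
M+K_n+\log\tfrac4\delta\le Z\log^2(en)\quad\text{for all }n\ge 1,\qquad\text{with}\quad 2\le Z=O\Big(M+\big(d+\tfrac{d^2}{\Delta^2}\big)\log\tfrac e\delta\Big).
$$

So $n=\lceil CZ\log^2Z\rceil$ suffices in case (a), for a large absolute constant $C$. In case (b), replace $Z$ by $2Z/\alpha$. Finally, $D=|\langle\varphi(s_0),\theta'\rangle|\le L$. If $D\ge\epsilon$, then $D/\epsilon\ge1$ and $L/\epsilon\ge1$, so each term in (4) is at most $\max\{1,L^2\}\,Dd^2/((1-2\alpha)^2\epsilon^3)$. ∎

*Remark.* The right side of (1) tends to zero with $D$ because the final bound in [1] drops the rounding of the number of phases. For $D<\epsilon$, it must be read with $\epsilon$ in place of $D$. The comparison above also gives this version whenever $\epsilon\le L$. If $\epsilon>L$, every achievable goal is within $\epsilon$ of the target, so the first success makes the target achievable.

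The following standard tail bound is needed only for case (b) and for restarts.

**Lemma A.10.** *Let $X_1,\dots,X_n\in\{0,1\}$ satisfy $\Pr(X_t=1\mid X_1,\dots,X_{t-1})\ge p$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$, we have $\sum_tX_t>pn/2-\log(1/\delta')$.*

*Proof.* We have $\mathbb E[e^{-X_t}\mid X_1,\dots,X_{t-1}]\le1-p(1-1/e)\le e^{-p/2}$. Thus $\mathbb E[e^{-\sum_tX_t}]\le e^{-pn/2}$, and Markov's inequality gives the claim. ∎

## B Additional Results

This section supports the comparison in Section 4.2. It is not used in the proof of Theorem A.9.

### B.1 Restarting the Critics

**Proposition B.1.** *In the setting of Theorem A.9, suppose that the regressions and the schedule restart every $T$ episodes, where $\alpha T/2>K_T+\log8$. Then, with probability at least $1-\delta$,*

$$
N\le mT,\qquad\text{where } m=\big\lceil16\big(M+\log(1/\delta)\big)\big\rceil.
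$$

*For a standard schedule, the least such $T$, and $D\ge\epsilon$, this implies (1).*

*Proof.* Apply Lemmas A.8 and A.10 to one block of $T$ episodes, conditionally on the earlier blocks. With probability at least $1-2/e-1/8>1/8$, the block has more successful episodes than bad ones. It then contains a good successful episode.

By Lemma A.10 with $p=1/8$, more than $M$ of the first $m$ blocks contain such an episode, with probability at least $1-\delta$. Lemma A.7 then forces $N\le mT$.

As in Theorem A.9, the least admissible $T$ is $\widetilde O((d+d^2/\Delta^2)/\alpha)$. For $\epsilon\le D\le L$, this is $\widetilde O(d^2/(\alpha\Delta^2))$, and $m=\widetilde O(D/\epsilon)$. ∎

### B.2 Why the Printed Statement Needs Correction

In both examples, $\mathcal G=[0,D]$, $s_0=0$, $g^\star=D$, and $d^\star(g,g')=|g-g'|$. Every episode succeeds, $\mathcal G_1=\{0\}$, and $\mathcal G_t=\mathcal G\cap[0,\epsilon+\max_{s<t}g_s]$ for $t>1$. There are no restarts and no noise, so the schedule of [1] is $\beta_t=1$. Ties are broken toward $0$.

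**Example B.2** (Both critics fit the same observation). Fix any $\alpha\in(0,\frac12)$ and an integer $j>8/\alpha$. Take $D=\lambda=1$, $\epsilon=j^{-3}$, and

$$
\phi(g)=(g,0),\qquad \varphi(g)=(0,1-g),\qquad \theta=(-1,0),\qquad \theta'=(0,-1).
$$

Use the two-critic objective, but let both critics regress on $y_s=r^\star(g_s)$.

The objective is affine in $g$, so the agent always selects an endpoint of $\mathcal G_t$. Its nonzero selections are therefore $\epsilon,2\epsilon,3\epsilon,\dots$ in this order.

Write $P=\sum_{s<t}g_s$ and $Q=\sum_{s<t}g_s^2$. While all selected goals are at most $\frac12$, we have $-(1-g_s)\le y_s\le-\frac12$. The fitted coefficient of $g$ is then at most $-P/(2(1+Q))$, and that of $1-g$ is at least $-1$. The first bonus has slope at most $1$ and the second has negative slope. The slope of the objective is thus at most

$$
\alpha\Big(1-\frac{P}{2(1+Q)}\Big)+(1-\alpha)=1-\frac{\alpha P}{2(1+Q)}.
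$$

If the agent ever completes $j^2$ nonzero selections, then all goals so far are at most $1/j$, with $P\ge j/2$ and $Q\le1$. The slope is at most $1-\alpha j/8<0$, so the agent selects $0$. This leaves $P$ and $Q$ unchanged, so it selects $0$ forever. No selected goal exceeds $1/j$, and $N=\infty$.

**Example B.3** (Large $\lambda$ with the printed schedule). Take $D=10$, $\epsilon=1$, $\lambda=100$, and

$$
\phi(g)=(0,0,g),\quad \varphi(g)=\big(\tfrac53(10+g),\tfrac52g,0\big),\quad \theta=(0,0,-1),\quad \theta'=\big(-\tfrac35,\tfrac45,0\big).
$$

Assumption A.1 holds. Suppose that the first $n\ge1$ selected goals are all $0$. In either configuration of Assumption A.2, the fitted part of the objective is

$$
-(1-\alpha)\,\frac{25n}{9+25n}\,(10+g),
$$

whose slope is below $-0.36$. Since $A_{i,t}\succeq100I$, the bonus is Lipschitz in $g$ with constant at most $\|(\frac53,\frac52,1)\|_2/10<0.32$. The objective is strictly decreasing, so the agent selects $0$ again. By induction, $N=\infty$.
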